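# Invariant densities of linear control systems on $\mathbb R^2$. The complex case.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar linear control system with one bounded input and eigenvalues $\lambda\pm i\mu$, $\lambda<0<\mu$, has a control set $D$ bounded by a periodic orbit $\mathcal O$. We let the control jump between its extreme values at a constant rate, the same in both directions, and compute the singular support of the invariant density, for every such system and every rate. It is a Cantor family of spiral arcs if $|\lambda|/\mu>(\log 2)/\pi$. Otherwise the density is $C^\infty$ near no point of $D$. We also obtain the asymptotic decay of the density at $\mathcal O$, away from its two switching points, and, for all but countably many ratios $\lambda/\mu$, its exact Sobolev exponent at every point.

## 1 Introduction

Consider the linear control system (LCS)
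$$\dot v=Av+u\eta,\qquad u\in[u^-,u^+],\tag{$\Sigma_{\mathbb R^2}$}$$
with $u^-<u^+$ and $\eta\ne0$. Throughout, $A$ has eigenvalues $\lambda\pm i\mu$ with $\lambda<0<\mu$. Ayala, Da Silva and Mamani [1] showed that the only control set $D$ is the closed, positively invariant region enclosed by a periodic orbit $\mathcal O$, along which the control alternates between $u^-$ and $u^+$ every half turn (see also [14]).

This article asks how a randomly driven trajectory fills $D$, and how often it comes close to $\mathcal O$. Let the control jump between $u^-$ and $u^+$ at the times of a Poisson process of rate $\kappa>0$. The state then has a unique stationary law, with a density $\rho$.

For randomly switched ODEs, absolute continuity of invariant measures is treated in [2], [8], and the relation between their supports and control sets in [7]. The densities are smooth away from the equilibria in dimension one [5], and smooth for a class of transversal fields on the torus [3]. Conditions for $C^j$ regularity under fast switching are given in [6], [9]. The position marginal of the present model is studied in the physics literature [13]. The closest work is that of Bakhtin, Hurth, Lawley and Mattingly [4], on the same system with distinct real eigenvalues. They study where the density is bounded, and conjecture that it is $C^\infty$ in the interior of its support.

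The complex case behaves differently. Put
$$q=e^{\pi\lambda/\mu},\qquad \alpha=\kappa/|\lambda|.$$
In [1], the orbit $\mathcal O$ is found by starting at an equilibrium and switching after every half turn. Suppose instead that each of these switchings is optional, and let $\Lambda$ be the closure of the set so reached. We prove that, for all parameters,
$$\operatorname{sing\,supp}\rho=\Lambda .$$
If $q<1/2$, this set has Hausdorff dimension $1+\log2/\log(1/q)$. If $q\ge1/2$, it is the whole of $D$. Thus two affine vector fields can produce a nowhere smooth density, however fast the switching.

Outside a countable set $\mathcal E$ of algebraic values of $q$ we prove more. If $n(z)$ is the least number of such switchings needed to reach $z$, then $\rho$ belongs to $H^p$ near $z$ exactly when
$$p<\alpha-1+n(z)/2 .$$
For $q\in\mathcal E$ we prove only that this condition is sufficient. Different controls then trace the same arc, and their singularities could cancel. We exclude complete cancellation by means of logarithmic terms in the Fourier transform and the Gelfond–Schneider theorem.

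The last section gives an asymptotic formula for $\rho$ at distance $\varepsilon$ from $\mathcal O$, along the inner normal at any point other than the two switching points. Its leading order does not depend on the rate:
$$\log\rho\sim-\frac{\mu}{4\pi|\lambda|}\log^2\varepsilon .$$

**Notations:** We write $\langle\cdot,\cdot\rangle$ for the real inner product of $\mathbb C=\mathbb R^2$, and $\hat\nu(k)=\int e^{-i\langle k,z\rangle}d\nu(z)$. The letters $c,C$ denote positive constants that may change. Matrices of order two are indexed by the signs $+,-$, and
$$\mathsf s_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathsf s_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

## 2 Geometric and oscillatory properties of spirals

This section describes $\Lambda$ and estimates integrals over the switching times.

Choose an affine coordinate $z\in\mathbb C$ in which $A$ is multiplication by $\lambda+i\mu$ and the equilibria $-u^\pm A^{-1}\eta$ are $\pm1$. Multiply time by $\mu$, and put
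$$\gamma=|\lambda|/\mu,\qquad a=-\gamma+i,\qquad r=\kappa/\mu .$$
Then $e^{a\pi}=-q$ and $e^{-r\pi}=q^\alpha$. The two flows are $\varphi^\sigma_s(z)=\sigma+e^{as}(z-\sigma)$, $\sigma=\pm1$. The switching points of $\mathcal O$ are $P^\pm=\pm\frac{1+q}{1-q}$, and
$$\mathcal O=\{\pm b(s):0\le s\le\pi\},\qquad b(s)=\varphi_s^+(P^-)=1-\frac{2e^{as}}{1-q}.$$

We record a control backwards: $\xi(t)=\pm1$ is its value $t$ units of time ago. The present state is
$$Z(\xi)=-a\int_0^\infty e^{at}\xi(t)\,dt .$$
If $\xi$ changes sign at $0\le t_1\le\dots\le t_m$ and equals $\sigma$ afterwards, the trajectory starts at the equilibrium $\sigma$, and $Z(\xi)=\sigma E_m(t)$, where
$$E_m(t)=(-1)^m\Big(1+2\sum_{j=1}^m(-1)^je^{at_j}\Big).$$

**2.1 Definition:** Let $\Lambda_n$ be the set of points $\pm E_m(t)$ with $m\le n$ and all the $t_j$ congruent modulo $\pi$, and let $\Lambda_{-1}=\emptyset$. Put
$$\Lambda=\overline{\textstyle\bigcup_n\Lambda_n},\qquad n(z)=\inf\{n:z\in\Lambda_n\}\in\{0,1,\dots,\infty\}.$$

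The set
$$K=\Big\{(1+q)\sum_{j\ge0}e_j(-q)^j:\ e_j=\pm1\Big\}$$
is the support of a Bernoulli convolution [16]. It equals $[P^-,P^+]$ if $q\geq1/2$, and is a Cantor set of dimension $\log2/\log(1/q)$ if $q<1/2$.

**2.2 Proposition:** *Each $\Lambda_n$ is compact and has zero area, and*
$$\Lambda=\{\varphi_s^\sigma(x):x\in K,\ \sigma=\pm1,\ 0\le s\le\pi\}.$$
*If $q\ge1/2$ then $\Lambda=D$. If $q<1/2$ then $\dim_H\Lambda=1+\log2/\log(1/q)$.*

**Proof:** Along a subsequence of any sequence in $\Lambda_n$, each switching time converges or tends to infinity. Times of the second kind drop out of $E_m$, up to a sign. Hence $\Lambda_n$ is compact. It has zero area because it is a countable union of arcs.

If $\xi=\sigma$ on $[0,s)$ and $\xi=e_j$ on $[s+j\pi,s+(j+1)\pi)$, then
$$Z(\xi)=\varphi^\sigma_s\Big((1+q)\sum_{j\ge0}e_j(-q)^j\Big).\tag{1}$$
The union of the $\Lambda_n$ corresponds to the eventually constant sequences, which are dense among all sequences. This gives the formula for $\Lambda$.

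Positive invariance gives $\Lambda\subset D$. Moreover, $D$ is the union of the sector $\{\varphi_s^-(x):-1\le x\le P^+,\ 0\le s\le\pi\}$ and its negative, so $\Lambda=D$ when $q\ge1/2$. Finally, $(s,x)\mapsto\varphi^\sigma_s(x)$ is a local diffeomorphism where $x\ne\sigma$, which gives the dimension. $\Box$

For $k\in\mathbb R^2$ let $\psi_k(t)=\langle k,e^{at}\rangle$, so that $\langle k,Z(\xi)\rangle=-\int_0^\infty\xi\psi_k'$. The unit vectors $\mathbf t_s=ae^{is}/|a|$ and $\mathbf n_s=i\mathbf t_s$ satisfy
$$\psi_{\mathbf n_s}'(t)=|a|e^{-\gamma t}\sin(t-s),\qquad\psi'_{\mathbf t_s}(t)=|a|e^{-\gamma t}\cos(t-s).\tag{2}$$
In particular, for $k\neq0$ the zeros of $\psi_k'$ are simple and form one class modulo $\pi$. We write $c_s=|a|e^{-\gamma s}$.

For $k,l\in\mathbb R^2$ and a compact interval $I$, define
$$J_m^\sigma(I)=\int_{\Delta_m(I)}\exp\Big(i\int_I\xi\psi_k'-\int_I(\xi\psi_l'+|\psi'_l|)\Big)dt_1\cdots dt_m .$$
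Here $\Delta_m(I)$ is the simplex $t_1\le\dots\le t_m$ in $I^m$, and $\xi$ starts with the value $\sigma$ and changes sign at the $t_j$. The integrand has modulus at most one. The next proof uses the bisection argument for iterated integrals, as in [11] and [15].

**2.3 Lemma:** *Let $T>0$, $0<\beta<1/2$ and $n\geq1$. For $I\subset[0,T]$ and $R=|k|+|l|\ge1$,*
$$|J_1^\sigma(I)|\le CR^{-1/2},\qquad\sum_{m\ge n}r^m|J_m^\sigma(I)|\le CR^{-n\beta}.$$

**Proof:** Let $k^*$ be the longer of $k$ and $l$, and let $d(t)$ be the distance from $t$ to the zeros of $\psi'_{k^*}$. The part of $J_1^\sigma(I)$ where $d\ge\delta$ is $O(1/(R\delta))$. If $k^*=k$, this is van der Corput's lemma, since the amplitude and $\psi_k'$ have boundedly many intervals of monotonicity. If $k^*=l$, it holds because the integrand has modulus $e^{-f}$ with $f\ge0$ and $|f'|\ge cR\delta$. Therefore
$$|J_1^\sigma(I)|\le C\min\Big\{|I|,\ R^{-1/2},\ \frac1{R\min_Id}\Big\}.$$
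Either $\min_I d$ or $|I|$ is at least $\frac12\max_Id$. In both cases a geometric mean gives
$$|J_1^\sigma(I)|\le C|I|^{1-\beta}(R\max_Id)^{-\beta}\le CR^{-\beta}\mathsf m(I)^{1-\beta},\qquad \mathsf m(I)=\int_Id^{-\beta/(1-\beta)} .$$
Since $\beta<1/2$, we have $c|I|\le\mathsf m(I)\le C$.

Let $x_m=\sup_{I,\sigma}|J_m^\sigma(I)|/\mathsf m(I)^{m(1-\beta)}$, which is finite because $|J^\sigma_m(I)|\le|I|^m$. Split $I$ into consecutive intervals $I',I''$ of equal $\mathsf m$-measure. The identity $J^\sigma_m(I)=\sum_jJ_j^\sigma(I')J_{m-j}^{(-1)^j\sigma}(I'')$ gives
$$x_m\le2^{-m(1-\beta)}\Big(2x_m+\sum_{0<j<m}x_jx_{m-j}\Big).$$
For $m\ge2$ the first term can be absorbed. By the Catalan recursion, $x_m\le(CR^{-\beta})^m$. This proves the claim for large $R$. For bounded $R$ it follows from $|J^\sigma_m|\le T^m/m!$. $\Box$

## 3 Randomly switched linear control systems on $\mathbb R^2$

From now on $\xi(0)$ is a fair sign, and $\xi$ changes sign at the points of a Poisson process of rate $r$. By reversibility, $Z=Z(\xi)$ has the stationary law. It has a density $\rho$, because for fixed later switching times the map $(t_1,t_2)\mapsto Z$ is almost everywhere a local diffeomorphism.

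### 3.1 The Fourier transform

The variable $W=\xi(0)Z-1$ is independent of $\xi(0)$. Let $F$ be the Fourier transform of its law.

In this section $T$ is a positive multiple of $\pi$. Let $\omega^\sigma$ be the law of $\sigma e^{aT}W$. It is supported in the closed ball of radius
$$\delta_T=(1+|a|/\gamma)e^{-\gamma T}\ \ge\ 2e^{-\gamma T}$$
about the origin, and $\hat\omega^\sigma(k)=F(\sigma e^{aT}k)$. Let $\nu_m^\sigma$ be the image under $\sigma E_m$ of the measure $\frac12e^{-rT}r^m\,dt$ on $\Delta_m([0,T])$, and let $\nu^\sigma=\sum_m\nu_m^\sigma$. Conditioning on $\xi|_{[0,T]}$ gives
$$\rho=\nu^+*\omega^++\nu^-*\omega^- .\tag{3}$$

Take $l=0$, and let $Y_I$ be the matrix whose $(\sigma,\sigma')$ entry is the sum of $r^mJ_m^\sigma(I)$ over the $m$ with $(-1)^m\sigma=\sigma'$. As a function of the right endpoint of $I$ it solves
$$Y'=Y(i\psi_k'\mathsf s_3+r\mathsf s_1).\tag{4}$$
Thus $\det Y_I=|Y_{++}|^2-|Y_{+-}|^2=1$. Also,
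$$(\hat\nu^+,\hat\nu^-)=\tfrac12e^{-rT}(1,1)\,Y_{[0,T]}\,e^{-i\psi_k(T)\mathsf s_3}.\tag{5}$$

**3.1 Proposition:** *It holds that $c(1+|k|)^{-\alpha}\le|F(k)|\le C(1+|k|)^{-\alpha}$. Moreover, $F(k+k')/F(k)\to1$ as $|k|\to\infty$, for each fixed $k'$.*

**Proof:** Let $F_\sigma(k)=\mathbb E[e^{-i\langle k,Z\rangle}\mid\xi(0)=\sigma]$, so that $F_+=\overline{F_-}=e^{-i\psi_k(0)}F$. With $Y=Y_{[0,\pi]}$, the Markov property gives
$$F_+(k)=q^\alpha\big(Y_{++}F_+(-qk)+Y_{+-}F_-(-qk)\big).$$
Hence $G(k)=|k|^\alpha F(k)$ satisfies
$$e^{-\operatorname{arsinh}|Y_{+-}|}\,|G(qk)|\le|G(k)|\le e^{\operatorname{arsinh}|Y_{+-}|}\,|G(qk)| .$$
Since $F(0)=1$, it follows that $F$ has no zeros. By Lemma 2.3, $Y_{+-}=O(|k|^{-\beta})$, which is summable along geometric sequences. So $\log|G|$ is bounded on $|k|\ge1$.

Isolating the term $m=0$ gives $G(k)=G(-qk)+O(|k|^{-\beta})$. Given a large $M$, choose $j$ with $M\le q^j|k|<M/q$. Up to $O(M^{-\beta})$, the values $G(k)$ and $G(k+k')$ agree with $G((-q)^jk)$ and $G((-q)^j(k+k'))$. The difference of the last two tends to zero by uniform continuity on compact sets. Now let $M\to\infty$. $\Box$

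**3.2 Lemma:** *Let $\chi,\chi'\in C_c^\infty$, with $\chi'=1$ on the closed $\delta_T$-neighborhood of $\operatorname{supp}\chi$. Suppose that $\widehat{\chi'\nu^\pm}=O(h)$ at infinity in an open cone, where $h=|k|^{-\theta}\log^j|k|$. Then, in every closed subcone,*
$$\widehat{\chi\rho}=\sum_\sigma\widehat{\chi\nu^\sigma}\,\hat\omega^\sigma+o(|k|^{-\alpha}h).$$

**Proof:** After multiplying (3) by $\chi$ we may replace $\nu^\sigma$ by $\chi'\nu^\sigma$. The error is then
$$\frac1{4\pi^2}\sum_\sigma\int\hat\chi(k')\,\widehat{\chi'\nu^\sigma}(k-k')\,\big(\hat\omega^\sigma(k-k')-\hat\omega^\sigma(k)\big)\,dk' .$$
The region $|k'|\ge c|k|$ contributes a rapidly decreasing term. On the rest, use Proposition 3.1 and dominated convergence. $\Box$

### 3.2 The local regularity of the density

Let $\mathcal E$ be the set of $q\in(0,1)$ such that $\sum_{j\geq0}d_j(-q)^j=0$ for some nonzero, eventually constant sequence $d_j\in\{0,\pm1\}$. It consists of algebraic numbers in $(1/2,1)$.

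**3.3 Theorem:** *For any $z_0\in\mathbb R^2$ it holds that:*

1. *If $p<\alpha-1+n(z_0)/2$, then $\rho$ belongs to $H^p$ on some neighborhood of $z_0$.*
2. *If $q\notin\mathcal E$ and $n(z_0)<\infty$, this fails for $p=\alpha-1+n(z_0)/2$.*

**Proof:** Fix an integer $0\le n\le n(z_0)$. Choose $\delta$ with $B(z_0,4\delta)\cap\Lambda_{n-1}=\emptyset$, and $T$ with $\delta_T<\delta$. For $\chi\in C_c^\infty(B(z_0,3\delta))$ we have
$$\widehat{\chi\nu^\sigma_m}(k)=\tfrac12e^{-rT}r^m\int_{\Delta_m([0,T])}\chi(\sigma E_m(t))\,e^{-i\sigma\langle k,E_m(t)\rangle}dt .$$

**Step 1:** Among the terms $m\le n$, only the interior critical points for $m=n$ contribute.

Let $\sigma E_m(t)\in\operatorname{supp}\chi$, and group the coordinates of $t$ into clusters of equal values. Suppose that a cluster of odd size lies at a point of $(0,T)$ where $\psi_k'\ne0$. Translating this cluster preserves the simplex near $t$ and changes the phase at a nonzero rate. We can integrate by parts in this direction without boundary terms. A neighborhood of $t$ therefore contributes $O(|k|^{-\infty})$, uniformly for nearby directions of $k$.

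Otherwise the odd clusters in $(0,T)$, say $m'$ of them, are congruent modulo $\pi$. Even clusters cancel in $E_m$, an odd cluster at $0$ does not move the endpoint, and a cluster at $T$ moves it by at most $\delta_T$. So $\sigma E_m(t)$ is within $\delta$ of $\Lambda_{m'}$. This forces $m'=m=n$, and $t$ is an interior critical point.

**Step 2:** The upper bound.

At such a point the Hessian is diagonal, with nonzero entries $\pm2\psi_k''(t_j)$. Stationary phase gives $\widehat{\chi\nu_n^\sigma}=O(|k|^{-n/2})$. By Lemma 2.3, with $\beta$ close to $1/2$, the terms $m>n$ add up to $o(|k|^{-n/2})$. For $\chi$ supported in $B(z_0,\delta)$, Lemma 3.2 now gives
$$\widehat{\chi\rho}=\sum_\sigma\widehat{\chi\nu_n^\sigma}\,\hat\omega^\sigma+o(|k|^{-\alpha-n/2})=O(|k|^{-\alpha-n/2}).\tag{6}$$
This proves item 1.

**Step 3:** The lower bound.

Let $n=n(z_0)$ and $z_0=\sigma E_n(t^0)$. If $n=0$, then $\nu_0^\pm$ are point masses at $\pm1$, and item 2 follows from (6) and Proposition 3.1.

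If $n\ge1$, minimality gives $0<t_1^0<\dots<t^0_n$, and we take $T>t_n^0$. Let $s\in(0,\pi]$ be congruent to $t_1^0$. In the direction $\mathbf n_s$ there are finitely many interior critical points, and their endpoints have the form (1).

Each such endpoint determines its control. If $s<\pi$, then $1$ and $e^{as}$ are independent over $\mathbb R$, so the endpoint determines $\xi(0)$ and $\sum e_j(-q)^j$. If $s=\pi$, the endpoint is $1+q$ times such a sum, with first digit $\xi(0)$. In both cases the digits are determined, because $q\notin\mathcal E$.

Hence, if $\chi(z_0)=1$ and $\chi$ has small support, exactly one critical point contributes to (6) in a cone around $\mathbf n_s$. There $|\widehat{\chi\rho}|\ge c|k|^{-\alpha-n/2}$ for large $|k|$, so $\chi\rho\notin H^{\alpha-1+n/2}$. $\Box$

### 3.3 The singular support of the density

To treat $q\in\mathcal E$ we need the complete expansion of (5). Let $k=R\mathbf n_s$ with $0<s<\pi$, and write $\psi=\psi_k$. In this subsection $\sim$ denotes a full asymptotic expansion as $R\to\infty$, locally uniform in $s$. A *unit* is a formal power series in $1/R$ whose coefficients are analytic in $s$ and whose constant term never vanishes.

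The Riccati equation of (4),
$$w'=r^2-2i\psi'w-w^2,\tag{7}$$
has a unique formal solution $w=\sum_{m\ge1}w_m(t)R^{-m}$, and the $w_m$ are meromorphic. Let $w^*$ be the same series with $R$ replaced by $-R$, and put
$$\mathsf P(t)=\begin{pmatrix}1&w^*/r\\w/r&1\end{pmatrix},\qquad\vartheta^{(j)}=\operatorname*{Res}_{t=s+j\pi}w .$$
We expand $R^{\vartheta}=\exp(\vartheta\log R)$ in powers of $1/R$ and $\log R$. The next lemma is a form of the Landau–Zener formula, proved by the usual normal form method (compare [12]).

**3.4 Lemma:** *Let $I=[t_-,t_+]=[j\pi,(j+1)\pi]$, $t_0=s+j\pi$ and $\vartheta=\vartheta^{(j)}$. There are units $d_1,\dots,d_4$ such that*
$$Y_I^{\top}\sim\mathsf P(t_+)\,e^{i(\psi(t_+)-\psi(t_0))\mathsf s_3}\begin{pmatrix}d_1&R^{-\frac12+\vartheta}d_2\\R^{-\frac12-\vartheta}d_3&d_4\end{pmatrix}e^{i(\psi(t_0)-\psi(t_-))\mathsf s_3}\,\mathsf P(t_-)^{-1}.$$

**Proof:** Take the increasing analytic coordinate $x$ on $I$ with $\psi(t)-\psi(t_0)=\pm Rx^2/2$. The transpose of (4) becomes $dY/dx=(\pm iRx\mathsf s_3+M)Y$, with $M=r\frac{dt}{dx}\mathsf s_1$.

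We normalize $M=\sum M_mR^{-m}$ order by order, keeping $M_0$ off-diagonal.

- For $m\ge1$, the substitution $Y=(1+R^{-m}Q_1)\tilde Y$ with $Q_1$ diagonal adds $[M_0,Q_1]-Q_1'$ to $M_m$. This can remove its diagonal part.
- For $m\geq0$, the substitution $Y=(1+R^{-m-1}Q_2)\tilde Y$ with $Q_2$ off-diagonal adds $\pm ix[\mathsf s_3,Q_2]$ to $M_m$. This can replace an off-diagonal $M_m(x)$ by $M_m(0)$.

So a formal series $Q=1+O(1/R)$, with analytic coefficients, makes $M$ off-diagonal and independent of $x$, with units as its two entries. All propagators are bounded uniformly in $R$, because $iRx\mathsf s_3$ is skew-Hermitian. By Duhamel's formula, truncating these series at high order causes errors of arbitrarily high order.

With $y=\sqrt R\,x$ and $B=R^{-1/2}M$ we obtain Weber's system $d\tilde Y/dy=(\pm iy\mathsf s_3+B)\tilde Y$. By the theory of irregular singular points [17], it has fundamental matrices $\Psi_{+\infty}$ and $\Psi_{-\infty}$, holomorphic in $B$ near $0$. At the respective end of the real line, uniformly in $B$, they have the expansion
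$$H(y)\exp\big((\pm iy^2/2+\vartheta'\log|y|)\mathsf s_3\big),\qquad\vartheta'=\pm\frac{B_{+-}B_{-+}}{2i}.$$
Here $H=1+\sum_{m\geq1} H_my^{-m}$, with $H_m$ polynomial in $B$. The system is invariant under $(y,B)\mapsto(-y,-B)$, so $H(\sqrt R\,x)=1+O(1/R)$ contains only integer powers of $R$.

Let $\mathsf C=\Psi_{+\infty}^{-1}\Psi_{-\infty}$. Conjugation by $\mathsf s_3$ shows that its diagonal entries are even in $B$ and the others are odd. At $B=0$ it is the identity. To first order, its off-diagonal entries are those of $B$ multiplied by nonzero Fresnel integrals. Thus the diagonal entries are units, and the others are $R^{-1/2}$ times units. Since $\log|y|=\log|x|+\frac12\log R$, this matrix enters the propagator as $R^{\vartheta'\mathsf s_3/2}\,\mathsf C\,R^{-\vartheta'\mathsf s_3/2}$.

Finally, $QH\,|x|^{\vartheta'\mathsf s_3}e^{i\psi\mathsf s_3}$ solves the original system formally, and $QH$ has meromorphic coefficients. By uniqueness in (7), $QH$ is $\mathsf P$ times a diagonal series $1+O(1/R)$. The logarithmic derivative of the first entry of this formal solution is $i\psi'+w$. Taking residues gives $\vartheta'=\vartheta$. The remaining diagonal factors at $t_\pm$ are absorbed in the $d_i$. $\Box$

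Substitute $x=a(t-s-j\pi)$ in (7) and divide $w$ by $a$. This preserves the residue, and the equation becomes
$$(e^x-e^{\tau x})\,w=h(E-w'-w^2),\qquad \tau=\frac{\bar a}a,\quad E=\frac{r^2}{a^2},\quad h=\frac a{(-q)^jc_sR}.\tag{8}$$
Hence $\vartheta^{(j)}=\sum_{m\geq1}\vartheta_m(E,\tau)h^m$, with $\vartheta_m\in\mathbb Q[E,\tau,(1-\tau)^{-1}]$.

**3.5 Lemma:** *If $\tau_0$ is transcendental and $E_0\ne0$, then $\vartheta_m(E_0,\tau_0)\ne0$ for infinitely many $m$.*

**Proof:** Write $g=e^x-e^{\tau x}$ and $w=\sum w_mh^m$. Then
$$w_1=E/g,\qquad w_{m+1}=-\Big(w_m'+\sum_{0<i<m}w_iw_{m-i}\Big)\Big/g .$$
So $\vartheta_m$ is divisible by $E$ and has degree at most $(m+1)/2$ in $E$.

**Step 1:** For odd $m$, $\vartheta_m(E,0)$ is a nonzero multiple of $E^{(m+1)/2}$.

For $\tau=0$, each $w_m$ is a polynomial in $1/g$ without constant term. Since $\operatorname{Res}g^{-n}=(-1)^{n-1}$, its residue is minus its limit as $x\to-\infty$. Taking this limit in (8) gives $\vartheta=h(E-\vartheta^2)$. The odd coefficients of the solution are, up to sign, Catalan numbers times the stated powers of $E$.

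**Step 2:** For odd $m\ge3$, the Taylor coefficient of $E\tau$ in $\vartheta_m$ is nonzero.

The coefficient $\ell$ of $E$ in $w$ satisfies $g\ell+h\ell'=h$. The series $\ell^*(h)=\ell(-h)$ satisfies $g\ell^*-h\ell^{*\prime}=-h$, and therefore $(\ell\ell^*)'=\ell+\ell^*$. Let a dot denote $\partial_\tau$ at $\tau=0$, so that $g\dot\ell+h\dot\ell'=x\ell$. Multiplying by $\ell^*$ and taking residues gives
$$h\operatorname{Res}\dot\ell=-\operatorname{Res}x\ell\ell^*=\tfrac12\operatorname{Res}x^2(\ell+\ell^*).$$
Thus $\operatorname{Res}\dot\ell$ is the odd part in $h$ of $M''(0)$, where $M(p)=h^{-1}\operatorname{Res}e^{px}\ell$ at $\tau=0$.

The coefficients of $M$ are polynomials in $p$. We have $M(0)=1$, and the equation for $\ell$ gives $M(p+1)=(1+hp)M(p)$. In terms of the Bernoulli polynomials and numbers,
$$\log M(p)=\sum_{m\ge1}(-1)^{m-1}\frac{B_{m+1}(p)-B_{m+1}}{m(m+1)}\,h^m .$$
For odd $m\ge3$, the coefficient of $h^m$ in $M''(0)$ is therefore $mB_{m-1}/(m-1)\ne0$.

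**Step 3:** Conclusion.

For odd $m\geq3$, multiply $\vartheta_m/E$ by a power of $1-\tau$ to obtain $f_m\in\mathbb Q[E,\tau]$. It has degree $(m-1)/2$ in $E$, the polynomial $f_m(E,0)$ is a monomial of that degree, and $\partial_\tau f_m(0,0)\ne0$.

Suppose that $f_m(E_0,\tau_0)=0$ for all large odd $m$. Let $f\in\mathbb Q[\tau][E]$ be the primitive minimal polynomial of $E_0$ over $\mathbb Q(\tau_0)$. By Gauss's lemma, $f_m=f\tilde f_m$ with $\tilde f_m\in\mathbb Q[E,\tau]$. For large $m$, both factors have positive degree in $E$. These degrees do not drop at $\tau=0$, where both factors are monomials. So both vanish at the origin, which contradicts $\partial_\tau f_m(0,0)\neq0$. $\Box$

**3.6 Theorem:** *For all $\lambda<0<\mu$ and every rate $\kappa>0$, the singular support of $\rho$ is $\Lambda$. In particular:*

1. *If $|\lambda|/\mu>(\log2)/\pi$, it has Hausdorff dimension $1+\dfrac{\mu\log2}{\pi|\lambda|}$.*
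2. *If $|\lambda|/\mu\le(\log2)/\pi$, then $\rho$ is $C^\infty$ on no open set meeting $D$.*

**Proof:** Items 1 and 2 follow from the first assertion and Proposition 2.2. By Theorem 3.3, $\rho$ is smooth outside $\Lambda$, and the first assertion holds if $q\notin\mathcal E$.

Let $q\in\mathcal E$. The Gelfond–Schneider theorem states that every value of $x^y$ is transcendental when $x\neq0,1$ and $y\notin\mathbb Q$ are algebraic. Since $q=(-1)^{i\gamma}$ is algebraic, $\gamma$ is transcendental. So is $\bar a/a$, and Lemma 3.5 applies.

**Step 1:** The expansion of $\hat\nu^\sigma$.

Take $T$ with $\delta_T<1$. For $S=\{j_1<\dots<j_m\}\subset\{0,\dots,T/\pi-1\}$ put
$$f_S(x)=\sum_{i=1}^m(-1)^ix^{j_i},\qquad \sigma_0=(-1)^m\sigma,\qquad z_{\sigma,S}=\sigma_0\big(1+2f_S(-q)e^{as}\big).$$
This is the endpoint of the trajectory from $\sigma$ with switching times $s+j_i\pi$. When we multiply the matrices of Lemma 3.4, the intermediate factors $\mathsf P$ cancel, and (5) gives
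$$\hat\nu^\sigma\sim V^\sigma+e^{-2i\sigma\psi(T)}\,\mathsf P_{\sigma,-\sigma}(T)\,V^{-\sigma},\qquad V^\sigma=\sum_Se^{-i\langle k,z_{\sigma,S}\rangle}R^{-|S|/2+\sigma_0\vartheta_S}d_{\sigma,S}.$$
The $d_{\sigma,S}$ are units, and
$$\vartheta_S=\sum_i(-1)^i\vartheta^{(j_i)}=\sum_{m\geq1}\vartheta_m\,f_S\big((-q)^{-m}\big)\Big(\frac a{c_sR}\Big)^m.\tag{9}$$

Collect equal phases, and write $\hat\nu^\sigma\sim\sum_{z\in\mathcal Z_T}e^{-i\langle k,z\rangle}\mathcal A_z^\sigma$. Each point of the finite set $\mathcal Z_T$ has the form $z=x_1+x_2e^{as}$, with real $x_1,x_2$ independent of $s$. The amplitudes are series in monomials $R^{-\theta}\log^jR$, where $2\theta$ is an integer and $0\le j\le\theta$.

No monomial occurs in both $\mathcal A_z^+$ and $\mathcal A_z^-$. Indeed, if $x_1=\pm1$, then $\sigma_0=x_1$, so $|S|$ has opposite parities in the two amplitudes. Otherwise $x_1=\pm1+2\sigma e^{aT}$ determines $\sigma$, and the other amplitude is zero.

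By (2), the phase $k\mapsto\langle k,z(s)\rangle$ has gradient $z(s)$. Cut a term off to a narrow cone around $\mathbf n_{s_0}$. By nonstationary phase, its inverse Fourier transform is smooth and rapidly decreasing away from a short arc through $z(s_0)$. Consequently, if $\chi\in C_c^\infty$ is constant near each $z(s_0)$, then for $s$ near $s_0$,
$$\widehat{\chi\nu^\sigma}\sim\sum_{z\in\mathcal Z_T}\chi(z)\,e^{-i\langle k,z\rangle}\mathcal A_z^\sigma.\tag{10}$$

**Step 2:** Smoothness of $\rho$ forces the nearby amplitudes to be small.

Suppose that $\rho$ is smooth on an open set meeting $\Lambda$. Then it is smooth on a ball $B(z_0,4\delta)$ with $z_0=z_{\sigma,S_0}(s_0)$, where $s_0$ can be chosen freely in an interval. The amplitudes, for all $T$ together, have countably many coefficients, each analytic in $s$. Choose $s_0$ so that a coefficient vanishes there only if it vanishes identically. All points below are evaluated at $s_0$.

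Let $h(z)$ be the largest monomial occurring in $\mathcal A_z^\pm$, or zero if there is none. Let $z\in\mathcal Z_T\cap B(z_0,4\delta)$ with $h(z)\ne0$. We claim that some $z'\in\mathcal Z_T$ with $|z'-z|\le\delta_T$ has a strictly larger monomial.

If not, take $\chi=1$ near $z$ with very small support. Take $\chi'$ as in Lemma 3.2, vanishing near the points of $\mathcal Z_T$ at distance greater than $\delta_T$ from $z$. By (10) that lemma applies with $h=h(z)$. This monomial occurs for exactly one sign, so $|\widehat{\chi\rho}(R\mathbf n_{s_0})|\ge cR^{-\alpha}h(z)$ for large $R$. This contradicts smoothness and proves the claim.

Starting in $B(z_0,3\delta)$, we can apply the claim $\lfloor\delta/\delta_T\rfloor$ times in succession. Each monomial has only finitely many larger ones. Hence there are numbers $\theta_T\to\infty$ such that, for every $\chi'\in C_c^\infty(B(z_0,3\delta))$,
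$$\widehat{\chi'\nu^\pm}=O(R^{-\theta_T})\quad\text{in a cone around }\mathbf n_{s_0}.\tag{11}$$

**Step 3:** For a fixed horizon, the amplitude at $z_0$ vanishes.

Fix $T_0$ beyond the switching times of $z_0$, with $\delta_{T_0}<\min(\delta,1)$. For $T>T_0$, the row (5) for $T_0$ equals the row for $T$ multiplied by $e^{r(T-T_0)}U^{-1}$, where
$$U=e^{i\psi_k(T_0)\mathsf s_3}\,Y_{[T_0,T]}\,e^{-i\psi_k(T)\mathsf s_3}.$$
The entries of $U$ are Fourier transforms of finite measures supported in $\overline B(0,\delta_{T_0})$. Since $\det U=1$, the same holds for $U^{-1}$.

So (11) passes to the measures $\nu^\pm$ of horizon $T_0$, with the same exponent $\theta_T$, for cutoffs supported in $B(z_0,\delta)$. As $T$ is arbitrary, (10) gives $\mathcal A_{z_0}^\sigma=0$ for the horizon $T_0$.

**Step 4:** This amplitude cannot vanish.

It is a sum over the nonempty family of sets $S$ with $z_{\sigma,S}=z_0$, all of which have the same $\sigma_0$. Taking the coefficient of $\log^jR$ gives
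$$\sum_SR^{-|S|/2}d_{\sigma,S}\,\vartheta_S^{\,j}=0,\qquad j=0,1,2,\dots$$
If $S\ne S'$, the nonzero polynomial $f_S-f_{S'}$ does not vanish at $(-q)^{-m}$ for large $m$. By (9) and Lemma 3.5, $\vartheta_S\ne\vartheta_{S'}$. Vandermonde's determinant over the field $\mathbb C((R^{-1/2}))$ now forces $d_{\sigma,S}=0$, which is impossible for a unit. $\Box$

**3.7 Remark:** By Theorem 3.3 and Sobolev embedding, $\rho$ is $C^j$ outside $\Lambda_{2j+3}$. So for each finite $j$ it is $C^j$ on an open set of full measure, even in case 2 of Theorem 3.6.

## 4 Asymptotic behavior of the density at the periodic orbit

Reaching $\mathcal O$ from an equilibrium takes infinitely many switchings, and this makes $\rho$ decay faster than any power there. The saddle point argument below, with its periodic factor, is modeled on de Bruijn's treatment of Mahler's partition problem [10].

The outer unit normal of $D$ at $b(s)$ is $\mathbf n_s$. Since $\rho$ is even, it suffices to consider this half of $\mathcal O$.

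**4.1 Theorem:** *Let $\lambda<0<\mu$, $\kappa>0$ and $0<s<\pi$. For small $\varepsilon>0$, let $N$ be the large real solution of*
$$\varepsilon=\frac{c_s}{2\pi r^2}\,Nq^N .$$
*Then $\rho$ is continuous near $b(s)$, and there is a positive continuous function $\Theta_s$ of period one such that, as $\varepsilon\to0$,*
$$\rho\big(b(s)-\varepsilon\mathbf n_s\big)=\big(\Theta_s(N)+o(1)\big)\,N^{-1/2}\,e^{N/2}\,q^{\,N^2/4+(\alpha-5/4)N}.$$
*In particular, $\log\rho(b(s)-\varepsilon\mathbf n_s)/\log^2\varepsilon\to-\mu/(4\pi|\lambda|)$.*

**Proof:** We have $b(s)=Z(\xi^*)$ with $\xi^*=-\operatorname{sgn}\psi'_{\mathbf n_s}$. The normal and tangential coordinates of $b(s)-Z$ are
$$X_1=\int_0^\infty(\xi\psi_{\mathbf n_s}'+|\psi_{\mathbf n_s}'|)\ge0,\qquad X_2=\int_0^\infty(\xi-\xi^*)\psi'_{\mathbf t_s}.$$
We need their joint density at $(\varepsilon,0)$. Let $\Phi$ be the column with entries
$$\Phi_\sigma(\zeta,\upsilon)=\mathbb E\big[e^{-\zeta X_1-i\upsilon X_2}\mid\xi(0)=\sigma\big],$$
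and put
$$R=\frac{\pi r^2}{c_s}q^{-N},\qquad\zeta=R(1+i\theta),\qquad\upsilon=\sqrt R\,y,\qquad L=1+|\theta|+|y| .$$
Note that $R\varepsilon=N/2$.

The contribution of $[\pi,\infty)$ to $(X_1,X_2)$ is $q$ times the value of $(X_1,X_2)$ on the path $-\xi(\cdot+\pi)$. Therefore
$$\Phi(\zeta,\upsilon)=q^\alpha\mathcal M(\zeta,\upsilon)\,\Phi(q\zeta,q\upsilon).\tag{12}$$
Up to a factor of modulus one, $\mathcal M_{\sigma\sigma'}$ is the sum of $r^mJ_m^\sigma([0,\pi])$ over the $m$ with $(-1)^m\sigma=-\sigma'$, taken at $l=R\mathbf n_s$ and $k=-R\theta\mathbf n_s-\upsilon\mathbf t_s$. Let $\tilde{\mathcal M}$ be the same matrix without the terms $m=0$.

**Step 1:** With $\Pi=\operatorname{diag}(1,0)$, for $R\geq1$ it holds that
$$\mathcal M,\ \tilde{\mathcal M}=q^{N/2}\Big[(1+i\theta)^{-1/2}e^{-c_sy^2/(1+i\theta)}\,\Pi+O(LR^{-1/4})\Big],\tag{13}$$
$$\|\tilde{\mathcal M}\|\le CR^{-1/2}L^{-1/8}.\tag{14}$$

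By Lemma 2.3 with $\beta=3/8$, the terms $m\ge2$ contribute $O(\max(R,L)^{-3/4})$, which is enough for both estimates. If $m=0$, or if $m=1$ and $\sigma=-1$, then $\xi\ne\xi^*$ throughout $(0,s)$ or throughout $(s,\pi)$. These terms are $O(e^{-cR})$. The remaining term is $r\int_0^\pi e^{-\zeta x_1(t)-i\upsilon x_2(t)}dt$, where by (2),
$$x_1=2\int_s^t\psi'_{\mathbf n_s}=c_s(t-s)^2+O(|t-s|^3),\qquad x_2=2\int_s^t\psi'_{\mathbf t_s}=2c_s(t-s)+O(|t-s|^2),$$
and $x_1\ge c(t-s)^2$. Replacing it by the Gaussian integral costs $O(L/R)$. This proves (13).

For (14) we may assume that $L$ is large. If $|\theta|\ge L^{1/4}$ or $|y|\ge L^{1/4}\sqrt R$, the first bound of Lemma 2.3 suffices. Otherwise $|y|\ge L/2$ and $L^{3/4}\le2\sqrt R$, so the term $O(e^{-cR})$ is harmless. In the remaining term, the derivative of the phase has modulus at least $cL\sqrt R$ on $|t-s|\le\sqrt{L/R}$. This interval contributes $O(L^{-1}R^{-1/2})$ by van der Corput's lemma, and its complement contributes $O(e^{-cL}R^{-1/2})$.

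**Step 2:** The transform on the real axis.

Consider a path with $\xi(0)=-1$. If it switches in $[0,s]$, delete the first switching. If it does not, insert one there, keeping the later values. Both operations give a path with $\xi(0)=1$ and decrease $X_1$. Integrating over the deleted or inserted time gives
$$\Phi_-(R,0)\le\big(rs+(rs)^{-1}\big)\,\Phi_+(R,0).\tag{15}$$
By (12) and (13), it follows that
$$\Phi_+(R,0)=q^{\alpha+N/2}\big(1+O(R^{-1/4})\big)\,\Phi_+(qR,0).\tag{16}$$
Replacing $R$ by $qR$ lowers $N$ by one, and the errors are summable. So there is a positive continuous function $\Theta$ of period one with
$$\Phi_+(R,0)=\big(\Theta(N)+o(1)\big)\,q^{\alpha N+N(N+1)/4}.\tag{17}$$

**Step 3:** Fourier inversion.

If $X_1$ is small enough, each of the first $24$ intervals $[j\pi,(j+1)\pi]$ contains a switching. Restricting to this event does not change the density near $b(s)$. It replaces $\Phi$ by the column $\tilde\Phi$ obtained by using $\tilde{\mathcal M}$ in the first $24$ iterations of (12). By (14), (15) and (16),
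$$\|\tilde\Phi(\zeta,\upsilon)\|\le CL^{-3}\,\Phi_+(R,0).$$
Hence the density is continuous near $b(s)$, and
$$\rho\big(b(s)-\varepsilon\mathbf n_s\big)=\frac{R^{3/2}e^{N/2}}{8\pi^2}\iint e^{iN\theta/2}\,(\tilde\Phi_++\tilde\Phi_-)\,d\theta\,dy .\tag{18}$$
The region $L>N$ contributes $O(N^{-1})\Phi_+(R,0)$ to the integral.

For $L\le N$, iterate (12) a total of $n=\lfloor N-N^{1/4}\rfloor$ times. The main matrices in brackets in (13) have norm at most one, and the errors add up to $O(N^{-4})$. Using (15), we obtain
$$\frac{\tilde\Phi_++\tilde\Phi_-}{\Phi_+(R,0)}=(1+i\theta)^{-n/2}\exp\Big(-\frac{c_s(1-q^n)\,y^2}{(1-q)(1+i\theta)}\Big)\,\Xi+O(N^{-4}),\qquad\Xi=\frac{\Phi_+(q^n\zeta,q^n\upsilon)}{\Phi_+(q^nR,0)}.$$

Clearly $|\Xi|\le1$. We claim that $\Xi\to1$ when $\theta=x/\sqrt N$ and $x,y$ are fixed. Put $R'=q^nR$, and let $\mathbb E'$ be the expectation given $\xi(0)=1$, with normalized weight $e^{-R'X_1}$. Jensen's inequality and (16) give
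$$\exp\big((1-q)R'\,\mathbb E'X_1\big)\le\frac{\Phi_+(qR',0)}{\Phi_+(R',0)}\le C\sqrt{R'} .$$
Thus $R'\,\mathbb E'X_1=O(N^{1/4})$. Since $X_2$ is bounded,
$$|\Xi-1|\le C|\theta|N^{1/4}+Cq^n\sqrt R\,|y|\longrightarrow0 .$$

In the variables $(x,y)$, the main term is dominated by the integrable function $C(1+x^2)^{-2}e^{-cy^2/(1+x^2)}$. Also $e^{iN\theta/2}(1+i\theta)^{-n/2}\to e^{-x^2/4}$. The integral in (18) is therefore asymptotic to
$$\frac{\Phi_+(R,0)}{\sqrt N}\iint e^{-x^2/4-c_sy^2/(1-q)}\,dx\,dy=2\pi\sqrt{\frac{1-q}{c_sN}}\ \Phi_+(R,0).$$
Inserting (17) and the value of $R$ gives the formula, with $\Theta_s$ a constant multiple of $\Theta$. The last assertion follows because $N/\log(1/\varepsilon)\to1/(\pi\gamma)$. $\Box$
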